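\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{A short proof of the characterization of\\ Pareto optimal balanced exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a market in which every agent gives as much as she receives, each transaction has a capacity, and agents compare outcomes lexicographically according to strict preference lists. Eirinakis, Mourtos and Samaris showed that an exchange in this market is Pareto optimal exactly when it is maximal, trade-in-free and coalition-free. We give a short, self-contained proof. Given a dominating exchange, each affected agent points to one neighbour, and any cycle of pointers violates one of the three conditions. The same proof covers parallel arcs and indivisible goods. We also derive a linear-time test for Pareto optimality.
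\end{abstract}

\section{Background and Contribution}

Time banks and barter schemes work without money, by asking each participant to supply as much as she consumes. Such \emph{balanced exchanges} extend the housing market of Shapley and Scarf \cite{SS} to many units per agent, and allocation rules for them are studied by Bir\'o, Klijn and P\'apai \cite{BKP1,BKP2}. Our subject is the central theorem of Eirinakis, Mourtos and Samaris \cite[Theorem 4]{EMS}. It says that, under strict lexicographic preferences, an exchange can fail to be Pareto optimal in only three ways: some cycle has spare capacity, one agent can trade an arc in for a better path, or several agents can do so jointly.

Characterizations of this form go back to Abraham, Cechl\'arov\'a, Manlove and Mehlhorn \cite{ACMM} for house allocation. They were extended to many-to-many matchings in \cite{C14} and to ties in \cite{C16}, and Aziz, Bir\'o, Lang, Lesca and Monnot \cite[Theorem 5]{ABLLM} give a related cycle criterion for reallocating objects. The usual argument follows a chain of compensations: an object gained by one agent is lost by another, who must in turn gain something at least as good. In a balanced exchange, gains and losses need not alternate like this, because the volume traded by an agent can change.

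The proof in \cite{EMS} deals with this in several stages. It passes to a maximal dominating exchange, forms two difference graphs and shows that they are acyclic. It then builds a third graph, in which some agents are split in two, from four rules for vertices and three for arcs. A check of four cases shows that this graph has no sink, and one of its cycles is translated back to the market.\footnote{All comparisons and theorem numbers refer to the April 2021 preprint. We did not have access to the text of the later journal version \cite{EMS24}, and we claim no priority over it for the use of circulations or for the consequences in Sections \ref{sec:rec} and \ref{sec:impl}.}

Our proof, in Section \ref{sec:char}, replaces these stages with one rule: \emph{go forward along your best changed outgoing arc and, if you have none, go backward along an incoming arc whose amount fell.} Choosing a most preferred arc and reversing the arcs that fall are ideas already present in \cite{EMS}, and following pointers until they close up is the device of Gale's Top Trading Cycles \cite{SS}. Our contribution is the observation that an agent with a changed outgoing arc can always go forward, however she was reached. No agent has to be split, and neither maximality of the dominating exchange nor acyclicity is needed. Moreover, the cycle visits each agent at most once, so the paths it yields are disjoint. This removes the separate uncrossing lemma that \cite{EMS} uses for indivisible goods.

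We allow parallel arcs throughout, a case left open in \cite{EMS}. Section \ref{sec:def} fixes the notation. Sections \ref{sec:rec} and \ref{sec:impl} contain consequences and are not needed for the proof.

\section{Definitions and Notation}\label{sec:def}

An instance is a finite directed graph $D=(V,A)$ with capacities $c:A\to\mathbb{R}_{\ge0}$. The vertices are the agents. We write $e=(v,u)$ for an arc from $v$ to $u$; it allows $v$ to receive goods from $u$. Each agent ranks her outgoing arcs strictly. If there are no parallel arcs, this is the same as ranking her suppliers.

An \emph{exchange} is a vector $f\in\mathbb{R}^A$ with $0\le f\le c$ that is \emph{balanced}: at every agent, the total on outgoing arcs equals the total on incoming arcs. In \cite{EMS} an exchange is given as a family of cycles with amounts, but preferences and the three conditions depend only on the resulting arc totals. The two descriptions agree. Indeed, a sum of cycles is balanced. Conversely, the support of a nonzero balanced $f\ge0$ contains a cycle, and we may subtract from that cycle its smallest entry and repeat. The amounts obtained are integers if $f$ is integral.

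When an exchange $g$ is compared with $f$, an arc $e$ \emph{rises} if $g(e)>f(e)$, \emph{falls} if $g(e)<f(e)$, and is \emph{changed} in either case. Preferences are lexicographic: an agent prefers $g$ if her best changed outgoing arc rises, prefers $f$ if it falls, and is indifferent if she has no such arc. We say that $g$ \emph{dominates} $f$ if someone prefers $g$ and nobody prefers $f$, that is, if $g\ne f$ and
\begin{equation}\label{dom}
\text{whenever an agent has changed outgoing arcs, the best of them rises.}\tag{$*$}
\end{equation}
An exchange is \emph{Pareto optimal} if no exchange dominates it.

\section{Characterization}\label{sec:char}

Fix an exchange $f$. An arc $e$ is \emph{residual} if $f(e)<c(e)$, and a directed path or cycle is residual if all its arcs are. The three conditions of \cite{EMS} can be stated as follows.

\begin{definition}\label{def}
For $k\ge1$, a \emph{$k$-swap} consists of arcs $e_i=(v_i,u_i)$ with $f(e_i)>0$ and residual paths $P_i$ from $v_i$ to $u_{i+1}$, for $i=1,\dots,k$ and with $u_{k+1}=u_1$, such that $P_i$ begins with an arc that $v_i$ prefers to $e_i$. The exchange $f$ is
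\begin{itemize}
\item[(i)] \emph{maximal} if it has no residual cycle,
\item[(ii)] \emph{trade-in-free} if it has no $1$-swap,
\item[(iii)] \emph{coalition-free} if it has no $k$-swap with $k\ge2$.
\end{itemize}
\end{definition}

The arcs and paths of a swap are allowed to overlap.

\begin{theorem}[Eirinakis, Mourtos and Samaris]\label{main}
For an exchange $f$, Pareto optimality is equivalent to being maximal, trade-in-free and coalition-free.
\end{theorem}

\begin{proof}
\emph{The conditions are sufficient.} Let $g$ dominate $f$, and let $W\neq\emptyset$ be the set of endpoints of changed arcs. Each agent of $W$ points to one agent of $W$, as follows.
\begin{itemize}
\item[(a)] If she has a changed outgoing arc, she points \emph{forward} along the best one. This arc rises by \eqref{dom}, so it is residual.
\item[(b)] Otherwise her outgoing total is unchanged, and hence so is her incoming total. Since one of her incoming arcs is changed, some incoming arc $e$ falls, and so $f(e)>0$. She points \emph{backward} along $e$.
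\end{itemize}
As $W$ is finite, the pointers contain a cycle. If all its steps are forward, it is a residual cycle. Otherwise, let its backward steps be along $e_1,\dots,e_k$ in cyclic order, where the step along $e_i=(v_i,u_i)$ leads from $u_i$ to $v_i$. The outgoing arc $e_i$ of $v_i$ falls, so $v_i$ uses rule (a) and points along an arc that she prefers to $e_i$. The forward steps from $v_i$ to $u_{i+1}$ thus form a path $P_i$ as in Definition \ref{def}, and we have a $k$-swap.

\emph{The conditions are necessary.} Let $\chi$ denote incidence vectors in $\mathbb{R}^A$. Given a residual cycle $C$ or a $k$-swap, put
\begin{equation}\label{dir}
d=\chi(C)\qquad\text{or}\qquad d=\sum_{i=1}^k\bigl(\chi(P_i)-\chi(e_i)\bigr),
\end{equation}
respectively. The vector $d$ is balanced; for a swap, this is because the $P_i$ and the $e_i$ have the same multiset of starting points and the same multiset of end points. It is positive only on residual arcs, and negative only where $f>0$. Hence $g=f+\varepsilon d$ is an exchange for small $\varepsilon>0$. Take any agent with an outgoing arc in the cycle or swap, and let $a$ be her best such arc. Then $a$ is none of the $e_i$, because the first arc of $P_i$ is better than $e_i$. So $a$ rises, and all arcs she prefers to $a$ are unchanged. The other agents have no changed outgoing arc. Therefore $g$ dominates $f$.
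\end{proof}

\begin{example}
Take the instance of \cite[Example 1]{EMS}, with the agents numbered. Their lists of suppliers, best first, are
\[
1:\,7,5,2\qquad 2:\,4,3\qquad 3:\,2,4\qquad 4:\,5\qquad 5:\,3,6\qquad 6:\,1\qquad 7:\,6.
\]
The arc $(6,1)$ has capacity $2$ and all others have capacity $1$. Let $f$ send one unit around each of $(1,7,6,1)$ and $(1,2,3,4,5,6,1)$, and let $g$ send one unit around each of $(1,7,6,1)$, $(1,5,6,1)$ and $(2,4,5,3,2)$. The arcs $(1,5)$, $(5,3)$, $(3,2)$, $(2,4)$ rise, and $(1,2)$, $(2,3)$, $(3,4)$ fall. Only agent $4$ points backward:
\[
1\to5\to3\to2\to4\dashrightarrow3.
\]
The cycle on agents $3,2,4$ is a $1$-swap, in which agent $3$ trades in the arc $(3,4)$ for the path $(3,2,4)$.
\end{example}

\section{Recognition}\label{sec:rec}

In \cite{EMS}, Pareto optimality is tested by a reduction to a matching problem. The three conditions can also be checked together in one graph, in the spirit of the envy graphs of \cite{ACMM,ABLLM,C16}.

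For an agent $v$ with $m_v$ outgoing arcs, create nodes $[v,0],\dots,[v,m_v]$, and write $[v]$ for $[v,m_v]$. The node $[v,j]$ means that $v$ may continue along any of her best $j$ arcs. If $e=(v,u)$ is the $j$th best arc of $v$, create
\begin{itemize}
\item[(i)] a \emph{descending} arc $[v,j]\to[v,j-1]$,
\item[(ii)] a \emph{forward} arc $[v,j]\to[u]$, if $f(e)<c(e)$,
\item[(iii)] a \emph{backward} arc $[u]\to[v,j-1]$, if $f(e)>0$.
\end{itemize}
The resulting graph $H_f$ has $|V|+|A|$ nodes and at most $3|A|$ arcs.

\begin{corollary}
An exchange $f$ is Pareto optimal if and only if $H_f$ is acyclic. Given the arc totals and the ordered preference lists, this can be tested with $O(|V|+|A|)$ operations.
\end{corollary}

\begin{proof}
From $[v,j]$, descending arcs followed by one forward arc can traverse exactly the residual arcs among the best $j$ arcs of $v$. Hence every residual cycle and every swap gives a closed walk in $H_f$.

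Conversely, take a cycle of $H_f$. It cannot consist of descending arcs only. If it has no backward arc, its forward arcs form a closed residual walk, which contains a residual cycle. Otherwise, consider any of its backward arcs, coming from $e=(v,u)$ and ending at $[v,j-1]$. Backward arcs start only at nodes of the form $[w]$, and $j-1<m_v$. So the next arc that is not descending is forward, and it comes from an arc that $v$ prefers to $e$. The forward arcs between successive backward arcs form residual walks. If one of these repeats an agent, there is a residual cycle. If none does, they are the paths of a swap.

The equivalence now follows from Theorem \ref{main}, and depth-first search tests acyclicity in linear time.
\end{proof}

\section{Implications and further work}\label{sec:impl}

Indivisible goods require only a second look at the cycle of pointers.

\begin{corollary}
Let $c$ be integral. An integral exchange is undominated among integral exchanges if and only if it is maximal, trade-in-free and coalition-free.
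\end{corollary}

\begin{proof}
If $f$ meets the conditions, no exchange dominates it. If it does not, some exchange dominates it, and the pointers yield a residual cycle or a swap. Since the cycle of pointers repeats no agent, the paths of this swap are vertex-disjoint and its arcs $e_i$ are distinct. The vector $d$ in \eqref{dir} therefore has entries in $\{0,1,-1\}$. As $f$ and $c$ are integral, we may take $\varepsilon=1$, and $f+d$ is an integral exchange dominating $f$.
\end{proof}

The result of \cite[Theorem 12]{EMS} on preference-concordant weights also follows quickly. Given arc weights $l$, the weight of an exchange is $l\cdot f=\sum_{e}l(e)f(e)$.

\begin{corollary}\label{conc}
Let $c$ and $l\ge0$ be rational, with $l$ non-increasing along every preference list. Then an exchange that has maximum weight and is Pareto optimal can be found in polynomial time.
\end{corollary}

\begin{proof}
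Give the $j$th best arc of each agent $v$ a second weight $r=m_v-j+1$. Maximize $l\cdot f$ over all exchanges, and then maximize $r\cdot f$ over the maximizers. These are two linear programs of polynomial size, so they can be solved in polynomial time \cite{Sch}. Suppose that the resulting $f$ has a residual cycle or a swap, and take $d$ as in \eqref{dir}. Then $l\cdot d\ge0$ and $r\cdot d>0$. For a cycle this holds because $l\ge0$ and $r>0$; for a swap, we also compare each $e_i$ with the first arc of $P_i$. The exchange $f+\varepsilon d$ contradicts the choice of $f$, so $f$ is Pareto optimal by Theorem \ref{main}.
\end{proof}

This argument avoids \cite[Theorem 9]{EMS}, which does not hold as stated in the preprint. There, $D$ is completed by arcs of zero capacity and weight, and $c\cdot x$ is minimized over $x\ge0$ subject to $\sum_{e\in C}x(e)\ge\sum_{e\in C}l(e)$ for all cycles $C$. The claim is that one may instead impose equality on the $2$-cycles and the inequality on the $3$-cycles. Take a directed triangle with unit weights and capacities $1,2,2$. Setting $x=(3,0,0)$ on the triangle and $x=1$ on the reverse arcs is feasible for the first program, at cost $3$. The second program forces $x=(1,1,1)$ on the triangle, at cost $5$. The conclusion that a maximum-weight exchange can be computed in polynomial time is unaffected, since the first linear program in the proof of Corollary \ref{conc} needs no concordance.

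Our proof of Theorem \ref{main} relies on strict lists. With ties, a rising arc may only offset an equally good falling arc, and a cycle of pointers may benefit nobody. It would be interesting to find an equally short argument for that case, which is treated for matchings in \cite{C16}.

\end{document}
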